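# A Cubic Law for Single-Run Certified Forgetting of Backdoors in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can defend against backdoors by clipping the global model to norm $\rho$ and adding Gaussian noise of level $\sigma$ in every round. For convex losses, the *distribution* of the model then forgets an attack in order $\rho^2/\sigma^2$ rounds. Certifying the one model that is deployed requires more: it must be close to the model that the same run would have produced without the attack. We determine how long this takes. For nonexpansive training rounds, which include federated averaging on smooth convex losses, the worst-case number of rounds needed to reach distance $\varepsilon\le\sigma$ is

$$\frac{\rho^3}{\sigma^2\varepsilon}+\frac{\rho^2}{\varepsilon^2},$$

up to constants and powers of $\log(\rho/\sigma)$. The upper bound does not depend on the dimension, the data, the number of local steps or the strength of the attack. At the scale $\varepsilon=\sigma$ used by parameter smoothing, a single run therefore forgets in cubic time, although its distribution forgets in quadratic time. We obtain a certificate that needs only one training run, and we determine the tolerance to an attacker who is active in every round.

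## 1. Introduction

Federated learning (FL) trains a shared model from updates that the server cannot verify. One malicious client can replace the global model with a backdoored one (Bagdasaryan et al., 2020). Clipping and noise are standard defenses (Sun et al., 2019), and Xie et al. (2021) combined them with smoothing of the final parameters in their framework CRFL. Its appeal is that it trains one model, whereas most certified defenses train a large ensemble. Its analysis also predicts that enough benign rounds remove a backdoor of any magnitude.

Two obstacles separate this prediction from a guarantee. First, the contraction factor in CRFL is $2\Phi(\rho/\sigma)-1$ per round, where $\Phi$ is the standard Gaussian distribution function. It has little effect before $e^{\rho^2/2\sigma^2}$ rounds.

Second, this factor contracts the wrong quantity. The proof of Theorem 2 of Xie et al. bounds the KL divergence between laws *averaged over the training noise*. The certificate uses the KL divergence between Gaussians centered at the *realized* models. Convexity of KL bounds the first by the expectation of the second, whereas the certificate needs the opposite direction.

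The certificate thus rests on a question about trajectories. **How fast do two training runs that receive the same noise approach each other?** The noise cancels from their difference, and without strong convexity no round is required to reduce it. We answer this question up to logarithmic factors.

**Technical Contributions.**

- We prove a dimension-free synchronization theorem for every sequence of nonexpansive maps into a ball under common Gaussian noise.
- We prove matching lower bounds. The cubic term is attained by convex training in one or two dimensions, so the quadratic rate known for distributions fails for single runs.
- We certify all test points with sufficient margin from one run. We also show that, up to logarithms, the largest perturbation per round that keeps the model within $\sigma$ of the clean one is $\sigma^4/\rho^3$.

## 2. Related work

**Certified Defenses against Backdoors.** Weber et al. (2023) and Cao et al. (2021) certify votes over many trained models. Recent frameworks based on privacy profiles (Saxena et al., 2026) and $f$-divergences (Rose and Oprea, 2026) certify prediction probabilities over the randomness of training. We compare two runs whose randomness is identical.

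**Forgetting in Distribution.** Contraction coefficients (Asoodeh et al., 2020) and privacy amplification by iteration (Feldman et al., 2018) bound divergences between the laws of noisy iterates. Altschuler and Talwar (2023) proved that projected noisy gradient descent on smooth convex losses has worst-case mixing time $\Theta(\rho^2/\sigma^2)$ in our notation. Their upper bound uses only nonexpansiveness. Such a result gives a coupling under which the models agree, but the coupling changes the server's noise according to the attack. It does not describe a replay from the logged seeds with the attackers removed.

**Synchronization by Noise.** With shared randomness, convex gradient steps do not increase distances (Hardt et al., 2016). General criteria for the distance to vanish are qualitative and use local stability or an order structure (Flandoli et al., 2017a,b; Gess et al., 2026). Abrams et al. (2003) obtained rates for a family of random folds $x\mapsto|x-\theta|$, and our first lower bound also uses folds. We know of no earlier polynomial bound for general nonexpansive maps.

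## 3. Preliminaries

### 3.1 Federated Averaging

In round $t$, each participating client starts from the global model and takes finitely many steps $w\mapsto w-\eta\nabla f(w)$, where $f$ is its current mini-batch loss. The server takes a weighted average of the results. We write $\Psi_t:\mathbb R^d\to\mathbb R^d$ for this whole map. The data, participants and weights may change between rounds. They are chosen independently of the model and of the server's noise, and we condition on them.

A map is *nonexpansive* if it is 1-Lipschitz for the Euclidean norm. A step on a convex $\beta$-smooth loss is nonexpansive when $\eta\le2/\beta$ (Hardt et al., 2016). Compositions and convex combinations preserve this property, so $\Psi_t$ is then nonexpansive for any number of local steps and any heterogeneity.

### 3.2 Threat Model

The attacker adds a vector $v_t$ to the aggregate in round $t$. For $t\le t_{\rm adv}$ this vector is unrestricted, which covers data poisoning and model replacement by any number of clients. For $t>t_{\rm adv}$ we require $\|v_t\|\le b$. The attacker knows all the maps and all the noise drawn so far, but no future noise. The threat model of CRFL is a special case with $b=0$.

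## 4. Methodology

We analyze the CRFL protocol without modifying it.

### 4.1 Training: Clipping and Perturbing

Let $\mathrm{Clip}_\rho$ be the projection onto $\mathbb B_\rho=\{w:\|w\|\le\rho\}$, and put $F_t=\mathrm{Clip}_\rho\circ\Psi_t$. With independent $Z_t\sim\mathcal N(0,I)$, the clean and attacked runs are

$$w_t=F_t(w_{t-1}+\sigma Z_t),\qquad w'_t=\mathrm{Clip}_\rho\big(\Psi_t(w'_{t-1}+\sigma Z_t)+v_t\big),\tag{1}$$

with $w'_0=w_0$. A *run* with no further qualification means a solution of the first recursion.

### 4.2 Testing: Parameter Smoothing

For a classifier $h$ and a smoothing level $\sigma_T$, let

$$H^c_s(w;x)=\mathbb P[h(w+\sigma_TZ;x)=c],\qquad h_s(w;x)=\arg\max_cH_s^c(w;x).$$

Suppose that $H_s^{c_A}(w;x)\ge\underline{p_A}\ge\overline{p_B}\ge\max_{c\ne c_A}H_s^c(w;x)$. Theorem 1 of Cohen et al. (2019), applied to the parameter, gives $h_s(\tilde w;x)=c_A$ whenever

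$$\|\tilde w-w\|<\mathsf{RAD}(w;x):=\tfrac{\sigma_T}{2}\big(\Phi^{-1}(\underline{p_A})-\Phi^{-1}(\overline{p_B})\big).\tag{2}$$

CRFL takes $\sigma_T=\sigma$ by default, so distances of order $\sigma$ are the relevant ones.

## 5. Certified Robustness of a Single Run

### 5.1 Pointwise Certified Robustness

**Goal of Certification.** The server holds $w'_T$ and wants to conclude that $h_s(w'_T;x)=h_s(w_T;x)$.

**Assumption 1.** Every $\Psi_t$ is nonexpansive.

**Definition 1.** The *forgetting time* $T^*(\varepsilon)$ is the least $n$ with the following property. In every dimension, and for all nonexpansive $F_1,\dots,F_n:\mathbb R^d\to\mathbb B_\rho$, any two runs $x_t,y_t$ that start in $\mathbb B_\rho$ and share their noise satisfy $\mathbb E\|x_n-y_n\|\le\varepsilon$.

Distances between runs never increase, so the same bound holds at all later times. Throughout, $c$ and $C$ denote positive absolute constants, and

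$$\kappa=\frac\rho\sigma\ge30,\qquad B(\varepsilon)=\frac{\rho^3}{\sigma^2\varepsilon}+\frac{\rho^2}{\varepsilon^2}.$$

**Main Results.**

**Theorem 1 (Forgetting Time).** For $0<\varepsilon\le\sigma$,

$$\frac{c\,B(\varepsilon)}{\ln^{3/2}\kappa}\le T^*(\varepsilon)\le C\,B(\varepsilon)\ln^4\kappa.$$

In particular, $T^*(\sigma)$ equals $(\rho/\sigma)^3$ up to logarithmic factors.

**Corollary 1 (Single-Run Certificate).** Let Assumption 1 hold, let $0<\varepsilon\le\sigma$ and $0<\alpha<1$, and put $n=\lceil\log_2(1/\alpha)\rceil\,T^*(\varepsilon/4)$. Suppose that $T-t_{\rm adv}\ge n$ and $b\le\varepsilon/(2n)$. For every attack, with probability at least $1-\alpha$,

$$h_s(w'_T;x)=h_s(w_T;x)\quad\text{for all }x\text{ with }\mathsf{RAD}(w'_T;x)>\varepsilon.$$

For an attacker who never stops, take $t_{\rm adv}=0$. Let $b^*(\varepsilon)$ be the supremum of the budgets $b$ for which $\mathbb E\|w'_T-w_T\|\le\varepsilon$ holds for all $T$, all attacks and all systems satisfying Assumption 1.

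**Corollary 2 (Persistent Attacks).** For $0<\varepsilon\le\sigma$,

$$\frac{c\,\varepsilon}{B(\varepsilon)\ln^4\kappa}\le b^*(\varepsilon)\le\frac{C\,\varepsilon\ln^{3/2}\kappa}{B(\varepsilon)}.$$

We make three remarks.

1. Corollary 1 holds for all test points at once, so a trigger may be chosen after the model is released.
2. The guarantees extend to schedules with $\rho_t\le\rho$ and $\sigma_t\ge\sigma$. To see this, condition on the excess noise and absorb it into the maps.
3. The cubic term of $B(\varepsilon)$ dominates whenever $\varepsilon\ge\sigma^2/\rho$.

The upper bound rests on a halving theorem for nearby runs, which we state next. We then derive the certificate, and give the lower bounds in Section 6.

### 5.2 Model Closeness

**Theorem 2 (Halving).** Let $F_t:\mathbb R^d\to\mathbb B_\rho$ be nonexpansive and let $0<\delta\le\sigma$. If two runs share their noise and $\|x_0-y_0\|\le2\delta$, then $\mathbb E\|x_n-y_n\|^2\le\delta^2$ for all $n\ge C\,B(\delta)\ln^3\kappa$.

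The proof is in Appendix A. We describe its idea for $\sigma=1$.

Adding a small multiple of $x_t-y_t$ to each noise vector slides intermediate points along the segment between the runs. This change is hard to detect when it is spread over $\rho^2$ rounds. A straight segment cannot slide undetected inside a ball, so the segment must bend, by about $\delta^2/\rho$. A bend $e$ costs $\|e\|^2$ in squared length. This reasoning alone leads to the weaker bound $\rho^4/\delta^2$.

To reach $\rho^3/\delta$, we compare the segment with the segments of other histories that have the same midpoint. Bending in one of their directions has the larger cost $\delta\|e\|$. Bending in a new direction raises the effective dimension of this family of segments, and only a loss of length can lower it again. A large effective dimension, in turn, forces more frequent bending. The proof balances these effects on each dyadic band of eigenvalues of the conditional covariance.

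Spreading a shift over many noise vectors is an idea from coupling by change of measure (Arnaudon et al., 2006; Feldman et al., 2018). The notion of effective dimension comes from ridge regression (Caponnetto and De Vito, 2007).

### 5.3 Parameter Smoothing

*Proof of Corollary 1.* Start a third run $w''$ from $w'_{T-n}$ at time $T-n$, with no further attack. Nonexpansiveness gives $\|w''_T-w'_T\|\le nb\le\varepsilon/2$.

Split the last $n$ rounds into windows of length $T^*(\varepsilon/4)$. Given the past, Markov's inequality shows that each window ends with $\|w''-w\|\le\varepsilon/2$ with probability at least $1/2$. Once this inequality holds, it persists. Hence $\|w'_T-w_T\|\le\varepsilon$ with probability at least $1-\alpha$, and (2) applies. ∎

*Proof of the lower bound in Corollary 2.* Put $n=T^*(\varepsilon/2)$ and $b=\varepsilon/(2n)$. For $T\le n$ the distance is at most $nb$. For $T>n$, the same third run gives $\mathbb E\|w'_T-w_T\|\le nb+\varepsilon/2=\varepsilon$. Now apply Theorem 1. ∎

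## 6. Tightness

**Theorem 3 (Lower Bounds).**

(a) If $\sigma^2/\rho\le\varepsilon\le\sigma$, then

$$T^*(\varepsilon)\ge\frac{c\rho^3}{\sigma^2\varepsilon\ln^{3/2}\kappa},\qquad b^*(\varepsilon)\le\frac{C\sigma^2\varepsilon^2\ln^{3/2}\kappa}{\rho^3}.$$

Both bounds are witnessed by federated averaging on convex $\beta$-smooth losses, in either of two settings:

- $d=1$ and $\eta=2/\beta$, with one local step per round;
- $d=2$ and $\eta=1/\beta$, with $O(\rho/\varepsilon)$ local steps per round.

(b) If $0<\varepsilon\le\sigma$, then $T^*(\varepsilon)\ge\rho^2/(8\varepsilon^2)$ and $b^*(\varepsilon)\le9\varepsilon^3/\rho^2$.

The proof is in Appendix B. Using (a) for $\varepsilon\ge\sigma^2/\rho$ and (b) otherwise gives the remaining halves of Theorem 1 and Corollary 2.

In (a), an honest client who participates rarely folds the parameter line onto itself. This keeps the model away from the clipping boundary. A fold reduces the distance between two runs appreciably only when they lie on opposite sides of the crease.

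## 7. Conclusion

Clipping and noise remove an arbitrary attack from the model that is actually trained, for every nonexpansive learning rule. At the smoothing scale this takes $(\rho/\sigma)^3$ rounds in the worst case, up to logarithms.

The logarithmic factors and the range $\varepsilon>\sigma$ remain open. So does the sharp rate when $\eta\le1/\beta$ and the number of local steps is bounded. Theorem 3(b) uses general nonexpansive maps, which we do not claim to realize by convex losses. Finally, these worst-case horizons are far longer than those in the CRFL experiments, and the results do not cover general nonconvex training.

# Appendix

- Appendix A proves Theorem 2 and the upper bound in Theorem 1.
- Appendix B proves Theorem 3.

## A. Proofs of Model Closeness

### A.1 Problem Definition

Rescale so that $\sigma=1$. Then $\rho=\kappa\ge30$ and $\delta\le1$. For the two runs of Theorem 2, put

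$$m_t=\frac{x_t+y_t}2,\qquad a_t=\frac{x_t-y_t}2,\qquad X_t=m_t+Z_{t+1}.$$

The norm $\|a_t\|\le\delta$ is nonincreasing. For $s<t$ we use the following notation.

| Notation | Description |
|---|---|
| $\ell_{s,t}$ | the lost squared length $\lVert a_s\rVert^2-\lVert a_t\rVert^2$ |
| $\mathcal G_{s,t}$ | the $\sigma$-field generated by $X_s,Z_{s+2},\dots,Z_t$ |
| $W_{s,t}$ | the position at time $t$ of the run started from $m_s$ at time $s$ |
| $\Sigma_t(x)$ | $\mathbb E[a_ta_t^\top\mid X_t=x]$, defined for every $x$ by Bayes' formula |
| $\bar\Sigma_{s,t}$ | $\mathbb E[a_ta_t^\top\mid\mathcal G_{s,t}]$ |

The point $W_{s,t}$ is $\mathcal G_{s,t}$-measurable and lies in $\mathbb B_\rho$.

**Replicas.** The law of $a_s$ given $\mathcal G_{s,t}$ is its law given $X_s$. Draw a conditionally independent copy $\tilde a_s$ from this law. Pass the points $X_s\pm\tilde a_s$ through the maps

$$F_{s+1},\quad F_{s+2}(\cdot+Z_{s+2}),\quad\dots,\quad F_t(\cdot+Z_t),\tag{3}$$

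and let $\tilde a_t$ and $\tilde\ell$ be the resulting half-difference and lost squared length. Writing $\tilde{\mathbb E}$ for the expectation over the replica alone, we have

$$\bar\Sigma_{s,t}=\tilde{\mathbb E}[\tilde a_t\tilde a_t^\top],\qquad\tilde{\mathbb E}\tilde\ell=\mathbb E[\ell_{s,t}\mid\mathcal G_{s,t}].\tag{4}$$

**Gaussian shifts.** We write $\mathbb E_Z$ for the expectation over $Z=Z_{t+1}$ alone. With $L_h=e^{\langle h,Z\rangle-\|h\|^2/2}$,

$$\mathbb E_Zf(Z+h)=\mathbb E_Z[f(Z)L_h],\qquad\mathbb E_ZL_h=1,\qquad\mathbb E_Z(L_h-1)^2=e^{\|h\|^2}-1.\tag{5}$$

### A.2 Sliding along a Segment

The first lemma is deterministic. It says that a point pushed along the segment stays near it, and that its deviation is almost orthogonal to every other well-preserved segment with the same midpoint.

**Lemma 1.** Let $H_1,\dots,H_n$ be nonexpansive. Let $(x_r,y_r)$ and $(\tilde x_r,\tilde y_r)$ be the orbits of $X\pm a_0$ and $X\pm\tilde a_0$. Denote their midpoints by $m_r,\tilde m_r$ and their half-differences by $a_r,\tilde a_r$. Put $\ell=\|a_0\|^2-\|a_n\|^2$ and $\tilde\ell=\|\tilde a_0\|^2-\|\tilde a_n\|^2$. Given $u_0,\dots,u_n\in[-\frac12,\frac12]$, define

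$$p_0=X+u_0a_0,\qquad p_r=H_r\big(p_{r-1}+(u_r-u_{r-1})a_{r-1}\big),\qquad e_r=p_r-m_r-u_ra_r.$$

Then:

(i) $\|e_n\|^2\le\ell$;

(ii) $|\langle e_n,\tilde a_n\rangle|\le3(\ell+\tilde\ell)$;

(iii) $|\langle a_n,\tilde a_n\rangle-\langle a_0,\tilde a_0\rangle|\le(\ell+\tilde\ell)/2$.

*Proof.* Step $r$ consists of a slide followed by the map $H_r$. The slide changes $p$ and $u$ but leaves $e$ unchanged. Write $\mathsf d$ for the decrease of a quantity under the map, during which $u=u_r$ is fixed. For any two of the five points, $D(i,j):=\mathsf d\|i-j\|^2\ge0$.

(i) The identity

$$\tfrac{1+u}2\|p-x\|^2+\tfrac{1-u}2\|p-y\|^2=\|e\|^2+(1-u^2)\|a\|^2$$

gives

$$0\le\zeta_r:=\tfrac{1+u}2D(p,x)+\tfrac{1-u}2D(p,y)\le\mathsf d\|e\|^2+\mathsf d\|a\|^2.$$

Summing over $r$ and using $e_0=0$, we obtain $0\le\sum_r\zeta_r\le\ell-\|e_n\|^2$.

(ii) Let $\mu$ give the weights $\frac12,\frac{1-u}4,\frac{1+u}4$ to $p,x,y$. Its mean is $m+e/2$. Let $\nu$ be uniform on $\tilde x,\tilde y$. Then

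$$\sum_{i,j}\mu_i\nu_j\|i-j\|^2=\operatorname{Var}\mu+\|\tilde a\|^2+\|m+e/2-\tilde m\|^2.\tag{6}$$

Since $\operatorname{Var}\mu=\sum_{i<i'}\mu_i\mu_{i'}\|i-i'\|^2$ and $|u|\le\frac12$,

$$\mathsf d\operatorname{Var}\mu=\tfrac{1-u}8D(p,x)+\tfrac{1+u}8D(p,y)+\tfrac{1-u^2}4\,\mathsf d\|a\|^2\le\tfrac34\zeta_r+\tfrac14\,\mathsf d\|a\|^2.$$

The last term of (6) starts at zero and is unchanged by slides, so its total decrease is nonpositive. Hence

$$\sum_r\sum_{i,j}\mu_i\nu_jD(i,j)\le\ell+\tilde\ell.\tag{7}$$

The vector $e$ is the combination of $p,x,y$ with coefficients $\alpha=(1,-\frac{1+u}2,-\frac{1-u}2)$. The vector $\tilde a$ is the combination of $\tilde x,\tilde y$ with coefficients $\alpha'=(\frac12,-\frac12)$. Both sets of coefficients sum to zero, so

$$\langle e,\tilde a\rangle=-\tfrac12\sum_{i,j}\alpha_i\alpha'_j\|i-j\|^2.$$

As $|\alpha_i|\le6\mu_i$ and $|\alpha'_j|=\nu_j$, we get $|\mathsf d\langle e,\tilde a\rangle|\le3\sum_{i,j}\mu_i\nu_jD(i,j)$. Sum over $r$ and use (7).

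(iii) Let $H=H_n\circ\dots\circ H_1$. The map $v\mapsto\frac12(H(X+v)-H(X-v))$ is odd and nonexpansive. Thus $\|a_n\pm\tilde a_n\|\le\|a_0\pm\tilde a_0\|$ for both signs. Square these inequalities. ∎

We always apply Lemma 1 to the maps (3), with $X=X_s$. In particular, the choice $u\equiv0$ gives

$$\|W_{s,t}-m_t\|^2\le\ell_{s,t}.\tag{8}$$

### A.3 An Almost Monotone Potential

Fix $\theta\in(0,1]$, and put $\lambda=\theta\delta^2$ and $\phi_\theta(z)=z/(z+\lambda)$. Scalar functions act on symmetric matrices through their eigenvalues. The effective dimension of $\Sigma$ is $\operatorname{tr}\phi_\theta(\Sigma)$. We first show that it is stable under the changes allowed by Lemma 1(iii).

**Lemma 2.** Let $a,a'$ be random vectors of norm at most $\delta$, with second-moment matrices $\Sigma,\Sigma'$. Suppose that a random variable $\ell\ge0$ satisfies, for all outcomes $\omega,\tilde\omega$,

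$$|\langle a(\omega),a(\tilde\omega)\rangle-\langle a'(\omega),a'(\tilde\omega)\rangle|\le\tfrac12\big(\ell(\omega)+\ell(\tilde\omega)\big).$$

Then $\lambda\operatorname{tr}\phi_\theta(\Sigma)\le\lambda\operatorname{tr}\phi_\theta(\Sigma')+3\,\mathbb E\ell/\theta$.

*Proof.* For a kernel $k(\omega,\tilde\omega)$, consider

$$\mathcal J_a(k)=\mathbb E\big\|a(\omega)-\tilde{\mathbb E}[k(\omega,\tilde\omega)a(\tilde\omega)]\big\|^2+\lambda\,\mathbb E\tilde{\mathbb E}k^2.$$

The first-order condition shows that this convex functional is minimized by $k=\langle a(\omega),(\Sigma+\lambda I)^{-1}a(\tilde\omega)\rangle$. Its minimum is $\lambda\operatorname{tr}\phi_\theta(\Sigma)$.

Let $k$ be the minimizer for $a'$. It is symmetric, and

$$\tilde{\mathbb E}k^2=\langle a',\Sigma'(\Sigma'+\lambda I)^{-2}a'\rangle\le\frac{\delta^2}{4\lambda}.$$

So $\tilde{\mathbb E}|k|\le q:=1/(2\sqrt\theta)$ for every $\omega$. Expand the squares in $\mathcal J_a(k)-\mathcal J_{a'}(k)$. By the hypothesis and the symmetry of $k$, the terms of degree $0,1,2$ in $k$ are at most $\mathbb E\ell$, $2q\,\mathbb E\ell$ and $q^2\,\mathbb E\ell$. Finally, $(1+q)^2\le3/\theta$. ∎

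At time $t$, define the random matrix norm

$$|D|_\theta^2=\|Da_t\|^2+\theta\delta^2\|D\|_F^2.$$

Fix an integer $T\ge1$. Let $\overline{\mathbb E}$ denote expectation together with the average over $t\in\{T+1,\dots,2T\}$. The next lemma says that, at a typical time, the covariance transported from time $s$ is close to the covariance determined by the current position.

**Lemma 3.** For $1\le n\le T$ and $s=t-n$,

$$\overline{\mathbb E}\,\ell_{s,t}\le\frac{\delta^2n}T,\qquad\overline{\mathbb E}\,\big|\phi_\theta(\Sigma_t(X_t))-\phi_\theta(\bar\Sigma_{s,t})\big|_\theta^2\le\frac{24\,\delta^2n}{\theta T}.$$

*Proof.* The first bound follows by telescoping. For the second, fix $s<t$. Write $a=a_t$, $\ell=\ell_{s,t}$, $M(x)=\phi_\theta(\Sigma_t(x))$ and $\bar M=\phi_\theta(\bar\Sigma_{s,t})$. Define

$$\Lambda_t=\lambda\,\mathbb E\operatorname{tr}\phi_\theta(\Sigma_t(X_t))\in[0,\delta^2],\qquad\bar\Lambda=\lambda\,\mathbb E\operatorname{tr}\bar M.$$

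Conditionally on $\mathcal G_{s,t}$, Lemma 1(iii) lets us apply Lemma 2 to $a_s$ and $a_t$. This gives

$$\bar\Lambda\ge\Lambda_s-3\,\mathbb E\ell/\theta.\tag{9}$$

Let $\mathcal C(N)=\|a-Na\|^2+\lambda\|N\|_F^2$. Conditioning and diagonalizing shows that $\Lambda_t=\mathbb E\,\mathcal C(M(X_t))$ and $\bar\Lambda=\mathbb E\,\mathcal C(\bar M)$. For any matrix $D$,

$$\mathcal C(\bar M+D)=\mathcal C(\bar M)+2\xi(D)+|D|_\theta^2,\qquad\xi(D):=\big\langle(\bar M-I)aa^\top+\lambda\bar M,\,D\big\rangle_F.\tag{10}$$

We have $\mathcal C(\bar M)\le2\delta^2$, since $0\preceq\bar M\preceq I$ and $\lambda\|\bar M\|_F^2\le\operatorname{tr}\bar\Sigma_{s,t}$. Cauchy–Schwarz then gives $\xi(D)^2\le2\delta^2|D|_\theta^2$.

Take

$$D=M(m_t+Z)-\bar M,\qquad D_0=M(W_{s,t}+Z)-\bar M,\qquad Q=\mathbb E|D|_\theta^2.$$

The matrix $D_0$ is determined by $\mathcal G_{s,t}$ and the independent vector $Z$. Since $(\bar M-I)\bar\Sigma_{s,t}+\lambda\bar M=0$, it follows that $\mathbb E\xi(D_0)=0$.

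Put $h=W_{s,t}-m_t$. By (8), $\|h\|^2\le\ell\le1$, so $e^{\|h\|^2}-1\le2\ell$. By (5),

$$2|\mathbb E\xi(D)|=2\big|\mathbb E[\xi(D)(1-L_h)]\big|\le2\sqrt{2\delta^2Q}\,\sqrt{2\,\mathbb E\ell}\le\tfrac12Q+8\delta^2\,\mathbb E\ell.$$

Combining this with (9) and (10) yields

$$Q\le V_t-V_s,\qquad V_t:=2\Lambda_t-\frac{22}\theta\,\mathbb E\|a_t\|^2.$$

As $Q\ge0$, the sequence $V_t$ is nondecreasing. Its total increase is at most $24\delta^2/\theta$. Each increment occurs in at most $n$ of the differences $V_t-V_{t-n}$, which proves the claim. ∎

### A.4 Proof of Theorem 2

**Spectral bands.** Write $B=B(\delta)$ and $\theta_j=2^{-j}$. Let $J$ be the least integer with $\theta_J\le\max(\delta/\rho,\rho^{-2})$. Then $1\le J\le C\ln\rho$, and

$$\theta_J\rho^2\ge\tfrac12,\qquad\frac{\rho^2}{\theta_J}\le2B,\qquad\frac{\theta_J\rho^4}{\delta^2}\le B.\tag{11}$$

Define

$$g_0=\phi_{\theta_0},\qquad g_j=\phi_{\theta_j}-\phi_{\theta_{j-1}}\quad(0<j<J),\qquad g_J=1-\phi_{\theta_{J-1}}.$$

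These functions are nonnegative and sum to one. For $z\in[0,\delta^2]$,

$$z\,g_j(z)^2\le\theta_j\delta^2\quad(0\le j\le J),\qquad g_j(z)\le\frac z{\theta_j\delta^2}\quad(j<J).\tag{12}$$

The first bound is immediate for $j=0$ and follows from $g_j\le1-\phi_{\theta_{j-1}}$ otherwise. The second follows from $g_j\le\phi_{\theta_j}$.

Let $K\ge2$ and $T\ge4KB$, both to be chosen at the end. Fix a band $j$ and put

$$\theta=\theta_j,\qquad n=\lceil K\theta\rho^2\rceil,\qquad s=t-n.$$

By (11),

$$n\le2K\theta\rho^2,\qquad\frac n{\theta T}\le\frac{2K\rho^2}T\le\theta.\tag{13}$$

In particular, $n\le T$. Abbreviate $a=a_t$, $m=m_t$, $\ell=\ell_{s,t}$ and $W=W_{s,t}$, and set

$$N(x)=g_j(\Sigma_t(x)),\qquad G(w)=\mathbb E_ZN(w+Z),\qquad\bar N=g_j(\bar\Sigma_{s,t}),\qquad\hat N=g_j(\bar\Sigma_{t-1,t}).$$

For each $t$, the function $G$ is deterministic and takes symmetric values with $0\preceq G\preceq I$. The functions $G$ of the different bands sum to $I$. It therefore suffices to bound $\overline{\mathbb E}\langle a,G(m)a\rangle$ in each band.

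**Regularity of $G$.** Put

$$A^2=\mathbb E_Z|N(m+Z)-\bar N|_\theta^2,\qquad\hat A^2=\mathbb E_Z|N(m+Z)-\hat N|_\theta^2.$$

Apply Lemma 3, with lags $n$ and $1$, to the one or two functions $\phi$ that make up $g_j$. Since $|\cdot|_\theta\le|\cdot|_{2\theta}$, we obtain

$$\overline{\mathbb E}A^2\le\frac{C\delta^2n}{\theta T},\qquad\overline{\mathbb E}\hat A^2\le\frac{C\delta^2}{\theta T},\qquad\overline{\mathbb E}\ell\le\frac{\delta^2n}T.\tag{14}$$

By (5),

$$G(m+h)-\bar N=\mathbb E_Z[(N(m+Z)-\bar N)L_h],$$

$$G(m+h)-G(m)=\mathbb E_Z[(N(m+Z)-\hat N)(L_h-1)].$$

Whenever $\|w-m\|\le2\delta$, Cauchy–Schwarz and $\delta\le1$ therefore give

$$|G(w)-\bar N|_\theta\le CA,\qquad|G(w)-G(m)|_\theta\le C\delta\hat A.\tag{15}$$

**Four probes.** Start two runs at time $s$ from $m_s-a_s/2$ and $m_s$, and call their positions at time $t$ $P_1$ and $P_2$. Run the same two starting points with the shifted noise $Z_r+a_{r-1}/(2n)$, for $s<r\le t$, and call the results $P_3$ and $P_4$. Here $a_{r-1}$ always refers to the original pair.

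Lemma 1 applies to each probe. The parameter $u$ is constant for the first two and increases by $1/(2n)$ per step for the other two. Thus

$$P_1=m-\tfrac a2+e_1,\qquad P_2=W=m+e_2,\qquad P_3=m+e_3,\qquad P_4=m+\tfrac a2+e_4,$$

with $\|e_i\|^2\le\ell$. All four points lie in $\mathbb B_\rho$ and within $2\delta$ of $m$. Define

$$Y=\langle P_2-P_1,G(P_2)P_2\rangle,\qquad Y'=\langle P_4-P_3,G(P_4)P_4\rangle.$$

We estimate $\overline{\mathbb E}(Y'-Y)$ in two ways.

**Statistical estimate.** For fixed $t$, the variables $Y$ and $Y'$ are the same function of $(m_s,a_s)$ and of the original and the shifted noise, respectively. The shift in round $r$ is determined by $(m_s,a_s)$ and the earlier noise, and has norm at most $\delta/(2n)$. By the chain rule, the KL divergence between the two input laws is at most $\delta^2/(8n)$.

For densities $p,q$, Cauchy–Schwarz and the bound $\int(\sqrt p-\sqrt q)^2\le D_{KL}(p\|q)$ give

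$$\Big|\int f\,(p-q)\Big|^2\le2\,D_{KL}(p\|q)\int f^2(p+q).$$

Averaging over $t$, we get

$$|\overline{\mathbb E}(Y'-Y)|\le\frac{\delta}{2\sqrt n}\big(\overline{\mathbb E}Y^2+\overline{\mathbb E}Y'^2\big)^{1/2}.\tag{16}$$

For $P\in\{P_2,P_4\}$, write

$$\langle a,G(P)P\rangle=\langle a,\bar NW\rangle+\langle a,\bar N(P-W)\rangle+\langle(G(P)-\bar N)a,P\rangle.$$

Together with (15), this shows that

$$|Y|+|Y'|\le C\big(|\langle a,\bar NW\rangle|+\delta^2+\rho A+\rho\sqrt\ell\big).$$

Both $\bar N$ and $W$ are $\mathcal G_{s,t}$-measurable. Hence (12) gives

$$\mathbb E\langle a,\bar NW\rangle^2=\mathbb E\langle W,\bar N\bar\Sigma_{s,t}\bar NW\rangle\le\theta\delta^2\rho^2.$$

By (11), (13) and (14), the other three terms also have mean square at most $C\theta\delta^2\rho^2$. Since $n\ge K\theta\rho^2$, inequality (16) becomes

$$|\overline{\mathbb E}(Y'-Y)|\le C\delta^2/\sqrt K.\tag{17}$$

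**Geometric estimate.** We have

$$Y'-Y=\tfrac12\langle a,G(P_4)P_4-G(P_2)P_2\rangle+\langle e_4-e_3,G(P_4)P_4\rangle-\langle e_2-e_1,G(P_2)P_2\rangle.$$

In the first term, replace both values of $G$ by $G(m)$ using (15), and then use $P_4-P_2=a/2+e_4-e_2$. This yields

$$\big|Y'-Y-\tfrac14\langle a,G(m)a\rangle\big|\le C\big(\rho\delta\hat A+\delta\sqrt\ell+\rho U\big),\qquad U:=\max_{i,k}\|G(P_k)e_i\|.\tag{18}$$

By (13) and (14),

$$\overline{\mathbb E}\big[\rho\delta\hat A+\delta\sqrt\ell\big]\le C\delta^2\Big(\sqrt{\frac{\rho^2}{\theta T}}+\sqrt{\frac{K\theta\rho^2}T}\Big).\tag{19}$$

It remains to bound $U$. For $j=J$, we use $U\le\sqrt\ell$. Then (11), (13) and (14) give

$$\rho\,\overline{\mathbb E}U\le\rho\delta\sqrt{n/T}\le C\delta^2\sqrt{KB/T}.\tag{20}$$

For $j<J$, we use the replicas. By (4) and Lemma 1(ii),

$$\|\bar\Sigma_{s,t}e_i\|=\big\|\tilde{\mathbb E}[\langle\tilde a_t,e_i\rangle\tilde a_t]\big\|\le3\delta\big(\ell+\mathbb E[\ell\mid\mathcal G_{s,t}]\big).$$

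By (12), $\|\bar Ne_i\|\le\|\bar\Sigma_{s,t}e_i\|/(\theta\delta^2)$. By (15), $\|G(P_k)-\bar N\|_F\le CA/(\delta\sqrt\theta)$. Therefore

$$U\le\frac{CA\sqrt\ell}{\delta\sqrt\theta}+\frac{3\big(\ell+\mathbb E[\ell\mid\mathcal G_{s,t}]\big)}{\theta\delta}.$$

By (14) and Cauchy–Schwarz, both terms have mean at most $C\delta n/(\theta T)$. Thus

$$\rho\,\overline{\mathbb E}U\le\frac{CK\delta\rho^3}T\le C\delta^2\frac{KB}T.\tag{21}$$

**Summing the bands.** Combine (17)–(21) and sum over $j$. The terms of (19) form two geometric series. By (11) and $\rho^2\le B$, their total is at most $C\delta^2\sqrt{KB/T}$. Consequently,

$$\mathbb E\|a_{2T}\|^2\le\overline{\mathbb E}\|a_t\|^2\le C\delta^2\Big(\frac J{\sqrt K}+\frac{JKB}T+\sqrt{\frac{KB}T}\Big).$$

Choose $K=C_1J^2$ and $T=\lceil C_2JKB\rceil$ with large absolute constants $C_1,C_2$. The right side is then at most $\delta^2/4$, and $2T\le CB\ln^3\rho$. Since $x_t-y_t=2a_t$, the theorem follows. ∎

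### A.5 Proof of the Upper Bound in Theorem 1

Call a stretch of $\lceil C\,B(\delta)\ln^3\kappa\rceil$ rounds a *$\delta$-block*, with $C$ as in Theorem 2. Suppose that two runs enter a $\delta$-block at distance $\Delta$. Cut the segment between them into $\lceil\Delta/(2\delta)\rceil$ equal pieces and apply Theorem 2 to each piece, conditionally on the past. By the triangle inequality, the expected distance at the end of the block is at most $\Delta/2+\delta$.

Initially $\Delta\le2\rho$. After $\lceil\log_2\kappa\rceil$ blocks with $\delta=\sigma$, the expected distance is at most $4\sigma$.

Next use blocks with $\delta_i=(3/4)^i\sigma$ for $i=0,1,\dots$. Block $i$ reduces the bound on the expected distance from $4\delta_i$ to $3\delta_i=4\delta_{i+1}$. Stop once this bound is at most $\varepsilon$. Every $\delta_i$ that is used exceeds $\varepsilon/4$, so $\sum_iB(\delta_i)\le CB(\varepsilon)$. As $B(\sigma)\le B(\varepsilon)$, the total number of rounds is at most $CB(\varepsilon)\ln^4\kappa$. ∎

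## B. Proofs of Tightness

### B.1 Proof of Theorem 3(a)

**Construction.** Put

$$r=\frac\rho4,\qquad k=\Big\lfloor\frac{\kappa^2}{96\ln\kappa}\Big\rfloor\ge2,\qquad m=\Big\lfloor\frac{\sigma\sqrt k}{16\varepsilon}\Big\rfloor,\qquad n=(m+1)k-1.$$

Then

$$n\ge\frac{\sigma k^{3/2}}{32\varepsilon}\ge\frac{c\rho^3}{\sigma^2\varepsilon\ln^{3/2}\kappa}.$$

Also $m+1\le\kappa^2$, because $\varepsilon\ge\sigma/\kappa$. Choose $\gamma\in(0,1]$ with $\gamma^m>1/2$, and define the fold

$$\chi(x)=\max(x,-\gamma x)-r.$$

It is nonexpansive and maps $[-2r,2r]$ into $[-r,r]$. Let $\Psi_t=\chi$ when $k$ divides $t$, and let $\Psi_t$ be the identity otherwise. The first $n$ rounds contain $m$ folds.

**A good event.** Consider the unclipped run from $0$, and divide time into blocks of $k$ rounds. Let $E$ be the event that both of the following hold:

- in each of the first $m+1$ blocks, all partial sums of the noise have absolute value at most $r$;
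- at each of the $m$ folds, the input has absolute value greater than $4\varepsilon$.

By the Gaussian maximal inequality, the first condition fails with probability at most $2(m+1)e^{-\kappa^2/(32k)}\le2/\kappa$. Given the earlier blocks, the input to a fold is Gaussian with variance $k\sigma^2$. So the second condition fails with probability at most $4m\varepsilon/(\sigma\sqrt k)\le1/4$. Thus $\mathbb P(E)\ge1/2$.

On $E$, this run stays in $[-\rho/2,\rho/2]$. Neither it nor any trajectory within $4\varepsilon$ of it is clipped, and the two are on the same side of $0$ at every fold.

**The two bounds.** Start a second run at $4\varepsilon$. On $E$, the distance at time $n$ is at least $4\varepsilon\gamma^m>2\varepsilon$. Its expectation exceeds $\varepsilon$, so $T^*(\varepsilon)>n$.

For the persistent attack, start both trajectories at $0$ and take $b=4\varepsilon/n$. In each round, the attacker increases their distance as far as the budget allows, but never beyond $4\varepsilon$. On $E$, the distance satisfies

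$$\Delta_t\ge\min(4\varepsilon,\gamma_t\Delta_{t-1}+b),$$

where $\gamma_t=\gamma$ at folds and $\gamma_t=1$ otherwise. Induction gives $\Delta_t\ge\gamma_1\cdots\gamma_t\min(4\varepsilon,tb)$. Hence $\mathbb E\Delta_n>\varepsilon$, and $b^*(\varepsilon)\le4\varepsilon/n$.

**Realization by convex losses.** One client participates in each round. For $d=1$ and $\eta=2/\beta$, use the zero loss in ordinary rounds and $\frac\beta2(\min(w,0)^2+rw)$ in folding rounds. A gradient step on the latter is $w\mapsto|w|-r$, so $\gamma=1$.

For $d=2$ and $\eta=1/\beta$, recall that $\frac\beta2\operatorname{dist}(w,S)^2$ is convex and $\beta$-smooth for every closed convex set $S$. A gradient step on it is the projection onto $S$. Begin every round by projecting onto the horizontal axis. In a folding round, put $\tau=10(m+1)$ and project successively onto the sectors of polar angles $[0,\pi(1-i/\tau)]$, for $i=1,\dots,\tau$. Finish with one step on the linear loss $\beta rw^{(1)}$, where $w^{(1)}$ is the first coordinate.

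The sector projections fix the positive half-axis. They carry the negative half-axis onto it, scaled by $\gamma=\cos^\tau(\pi/\tau)$. The round therefore acts as $\chi$ on the first coordinate, and

$$\gamma^m\ge1-\frac{\pi^2m}{2\tau}>\frac12.\qquad∎$$

### B.2 Proof of Theorem 3(b)

We use Fourier features (Rahimi and Recht, 2007). Put $r=\rho/2$ and define $\Gamma_k:\mathbb R^k\to\mathbb R^{2^{k+1}}$ by

$$\Gamma_k(x)=r\,2^{-k/2}\Big(\cos\frac{\langle s,x\rangle}r,\ \sin\frac{\langle s,x\rangle}r\Big)_{s\in\{-1,1\}^k}.$$

Its values have norm $r$. For $\Delta=\|x-y\|$ and uniformly random signs $s$,

$$\|\Gamma_k(x)-\Gamma_k(y)\|^2=2r^2\,\mathbb E_s\Big[1-\cos\frac{\langle s,x-y\rangle}r\Big]\in\Big[\Delta^2-\frac{\Delta^4}{\rho^2},\ \Delta^2\Big].$$

Here we used $z^2/2-z^4/24\le1-\cos z\le z^2/2$ and $\mathbb E_s\langle s,v\rangle^4\le3\|v\|^4$. So $\Gamma_k$ is nonexpansive, and it shortens any distance $\Delta\le2\varepsilon$ by at most $\Delta^3/\rho^2\le8\varepsilon^3/\rho^2$.

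Given a horizon $n$, put $k_0=1$, $k_t=2^{k_{t-1}+1}$ and $d=k_n$. Let $\Psi_t$ apply $\Gamma_{k_{t-1}}$ to the first $k_{t-1}$ coordinates and pad the result with zeros. Two runs that start at distance $2\varepsilon$ are still more than $\varepsilon$ apart at time $n$ if $n<\rho^2/(8\varepsilon^2)$. This proves the bound on $T^*$.

With $b=9\varepsilon^3/\rho^2$, an attacker can increase the distance by at least $\varepsilon^3/\rho^2$ per round until it reaches $2\varepsilon$, using only the first $k_t$ coordinates in round $t$. Clipping is inactive because $r+2\varepsilon\le\rho$. For large $n$ the final distance is $2\varepsilon$, which proves the bound on $b^*$. ∎
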